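# A short proof of the variance-aware bound for Mahalanobis quantification under Label Shift

Claude

*Autonomous unpublished manuscript*

**Résumé.** Dussap, Blanchard et Chérief-Abdellatif majorent l'erreur d'un estimateur des proportions d'un échantillon cible, sous l'hypothèse de Label Shift, pour un plongement borné et un opérateur de Mahalanobis fixés. Nous en donnons une preuve courte et autonome. Le résidu s'écrit comme une seule somme centrée, dont la norme se contrôle en développant ses puissances paires. La borne obtenue vaut au plus la moitié de la borne d'origine.

**Mots-clés.** Label Shift, quantification, distance de Mahalanobis, méthode des moments

**Abstract.** Dussap, Blanchard and Chérief-Abdellatif bound the error of an estimator of the class proportions in a target sample, under Label Shift, for a fixed bounded embedding and a fixed Mahalanobis operator. We give a short, self-contained proof of their theorem. The residual is a single centred sum, and its norm is controlled by multiplying out its even powers. No concentration inequality is imported, and there is no martingale, differential inequality or union bound. The resulting bound is at most half of the original one, and the number of classes disappears from its logarithm.

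**Keywords.** Label Shift, quantification, Mahalanobis distance, moment method

## 1 Introduction

Under **Label Shift**, a labelled source sample and an unlabelled target sample have the same class-conditional distributions, but may have different class proportions. **Quantification** is the task of recovering the target proportions. Distribution Feature Matching [1] does so by embedding distributions in a Hilbert space and finding the mixture of source classes nearest to the target.

In [2], Dussap, Blanchard and Chérief-Abdellatif measure this distance through an operator $M$. For a bounded embedding, their main theorem [2, Theorem 3.2] gives an error bound whose leading term depends on the covariances of the embedded classes. They base it on a Bernstein inequality in Hilbert space, taken from Wolfer and Alquier [7], which goes back to Pinelis and Sakhanenko [6], Pinelis [5] and Yurinsky [9]. That inequality carries the probabilistic difficulty.

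Our contribution is an elementary proof of the whole result, concentration included. It rests on two observations.

- Given the labels, the source and target errors form one sum $S$ of independent centred vectors, so the classes need no separate treatment.
- The quantity $\|S\|^{2p}$ is a polynomial in inner products of the summands. Every monomial in which some summand appears exactly once has mean zero, and Cauchy–Schwarz is enough for all the others.

The second observation is the classical moment method, see for instance [3] for real variables. Summing the even moments into a hyperbolic cosine is an idea of [5, 6]. Section 4 compares the argument with the earlier ones.

### 1.1 Notations

The source sample is $(x_j,y_j)_{1\le j\le n}$ and the target sample is $(x_j,y_j)_{n<j\le n+m}$, with $x_j\in\mathcal X$ and $y_j\in\{1,\dots,c\}$. Each sample is i.i.d., the two are independent, and the target labels are hidden. The Label Shift hypothesis is that, in both samples,

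$$x_j\mid\{y_j=i\}\ \sim\ \mathbb P_i. \tag{$\mathcal{LS}$}$$

The target covariates then have law $\mathbb Q=\sum_i\alpha_i^*\mathbb P_i$, where $\alpha^*$ is the law of the target labels.

Let $n_i$ and $m_i$ count the source and target points of class $i$, and put

$$\tilde\beta_i=\frac{n_i}{n},\qquad \tilde\alpha_i=\frac{m_i}{m},\qquad w_i=\frac{\tilde\alpha_i}{\tilde\beta_i}.$$

The symbol $\tilde\alpha$ is not defined in [2]. We give it the meaning it has in [1], and return to this point in Section 3.1.

We write $\hat{\mathbb P}_i$ for the empirical law of source class $i$ and $\hat{\mathbb Q}$ for that of the target covariates. The estimator is defined only when every $n_i\ge1$, and we work on this event throughout.

## 2 Distribution Feature Matching

This section recalls the estimator of [2] and the statement to be proved.

Fix a measurable map $\Phi$ from $\mathcal X$ to a real separable Hilbert space $\mathcal F$, and a bounded operator $M$ on $\mathcal F$. Neither depends on the samples. Write $\Phi(\mathbb P)=\mathbb E_{X\sim\mathbb P}\Phi(X)$, let $\Sigma_i$ be the covariance operator of $\Phi(X)$ for $X\sim\mathbb P_i$, and set

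$$V\alpha=\sum_{i=1}^c\alpha_i\Phi(\hat{\mathbb P}_i),\qquad \boldsymbol G^M=V^\top M^\top MV,\qquad \Sigma_{\tilde\alpha}=\sum_{i=1}^c\tilde\alpha_i\Sigma_i.$$

With $\Delta^c$ the set of probability vectors in $\mathbb R^c$, the estimator is any

$$\hat\alpha\in\underset{\alpha\in\Delta^c}{\arg\min}\ \big\|M\big(V\alpha-\Phi(\hat{\mathbb Q})\big)\big\|^2. \tag{$\mathcal{MP}$}$$

### Theoretical guarantees

Two assumptions appear in [2]:

$$\Phi(\mathbb P_1),\dots,\Phi(\mathbb P_c)\ \text{are linearly independent}, \tag{$\mathcal A_1$}$$

$$\sup_x\|\Phi(x)\|\le C. \tag{$\mathcal A_2$}$$

**Theorem 2.1** ([2, Theorem 3.2]). *Assume $(\mathcal{LS})$, $(\mathcal A_1)$ and $(\mathcal A_2)$, and let $\delta\in(0,1)$. With probability greater than $1-\delta$,*

$$\|\hat\alpha-\tilde\alpha\|_2\le R_1\frac{\|M\|_{\rm op}C}{\sqrt{\lambda_{\min}(\boldsymbol G^M)}}\left(\frac{\|w\|_1}{n}+\frac1m\right)+R_2\sqrt{\frac{\operatorname{Tr}(M\Sigma_{\tilde\alpha}M^\top)}{\lambda_{\min}(\boldsymbol G^M)}}\left(\sqrt{\frac{\|w\|_1}{n}}+\frac1{\sqrt m}\right), \tag{1}$$

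*where $R_1=\frac43\log(4c/\delta)$ and $R_2=2\sqrt{2\log(4c/\delta)}$.*

The right-hand side is read as $+\infty$ when $\boldsymbol G^M$ is singular.

## 3 Mahalanobis Distance

We begin with the concentration bound. Its statement is known (it follows from [5, Theorem 3.3]), and we prove it by direct expansion.

**Theorem 3.1** (Bernstein). *Let $Z_1,\dots,Z_N$ be independent centred random vectors in $\mathcal F$, with $\|Z_j\|\le b$ and $\sum_j\mathbb E\|Z_j\|^2\le v$. Let $S=\sum_jZ_j$, $\delta\in(0,1)$ and $L=\log(2/\delta)$. With probability greater than $1-\delta$,*

$$\|S\|\le t:=\frac{bL}{3}+\sqrt{2vL}.$$

*Proof.* If $v=0$ then $S=0$ almost surely, so assume $v>0$. For each integer $p\ge0$,

$$\|S\|^{2p}=\sum_{j_1,\dots,j_{2p}}\langle Z_{j_1},Z_{j_2}\rangle\cdots\langle Z_{j_{2p-1}},Z_{j_{2p}}\rangle .$$

Given $k_1+\dots+k_N=2p$, there are $(2p)!/\prod_jk_j!$ terms in which each index $j$ occurs $k_j$ times. If some $k_j=1$, such a term is linear in $Z_j$, and has mean zero because $Z_j$ is centred and independent of the other vectors. Otherwise its mean is at most $\prod_j\mathbb E\|Z_j\|^{k_j}$, by Cauchy–Schwarz and independence.

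Let $s>0$ with $sb<3$. Multiply by $s^{2p}/(2p)!$, sum over $p$, and drop the restriction that $\sum_jk_j$ be even, which only adds nonnegative terms. This gives

$$\mathbb E\cosh(s\|S\|)\le\prod_{j=1}^N\Big(1+\sum_{k\ge2}\frac{s^k\,\mathbb E\|Z_j\|^k}{k!}\Big)\le\exp\Big(\frac{s^2v}{2(1-sb/3)}\Big). \tag{2}$$

The second inequality uses $1+u\le e^u$, $\mathbb E\|Z_j\|^k\le b^{k-2}\mathbb E\|Z_j\|^2$ and $k!\ge2\cdot3^{k-2}$.

Choose $1/s=b/3+\sqrt{v/(2L)}$. The exponent in (2) is then $s\sqrt{vL/2}=st-L$, and Markov's inequality yields

$$\Pr(\|S\|>t)\le\frac{e^{st-L}}{\cosh(st)}<2e^{-L}=\delta.\qquad\square$$

A single application gives the main result.

**Theorem 3.2.** *Assume $(\mathcal{LS})$ and $(\mathcal A_2)$, with $\Phi$ and $M$ fixed as in Section 2. For $\delta\in(0,1)$, put*

$$L=\log\frac2\delta,\qquad\kappa=\frac{\|w\|_\infty}{n}+\frac1m .$$

*With probability greater than $1-\delta$, every solution of $(\mathcal{MP})$ satisfies*

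$$\sqrt{\lambda_{\min}(\boldsymbol G^M)}\ \|\hat\alpha-\tilde\alpha\|_2\le\frac23\|M\|_{\rm op}C\,\kappa L+\sqrt{2\kappa L\operatorname{Tr}(M\Sigma_{\tilde\alpha}M^\top)}. \tag{3}$$

*This also holds conditionally on all the labels.*

*Proof.* Let $S=M\big(V\tilde\alpha-\Phi(\hat{\mathbb Q})\big)$. By definition, $MV\hat\alpha$ is the projection of $M\Phi(\hat{\mathbb Q})$ onto the compact convex set $MV\Delta^c$. This projection fixes $MV\tilde\alpha$ and does not increase distances, so

$$\sqrt{\lambda_{\min}(\boldsymbol G^M)}\ \|\hat\alpha-\tilde\alpha\|_2\le\|MV(\hat\alpha-\tilde\alpha)\|\le\|S\|. \tag{4}$$

Condition on all the labels, and define

$$Z_j=a_jM\big(\Phi(x_j)-\Phi(\mathbb P_{y_j})\big),\qquad a_j=\begin{cases}w_{y_j}/n&\text{if }j\le n,\\-1/m&\text{if }j>n.\end{cases}$$

By $(\mathcal{LS})$, the $Z_j$ are independent and centred. Within class $i$, the source weights add up to $\tilde\alpha_i$ and the target weights to $-\tilde\alpha_i$. The means $\Phi(\mathbb P_i)$ therefore cancel, and $\sum_jZ_j=S$. Moreover,

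$$|a_j|\le\kappa,\qquad\sum_{j:\,y_j=i}a_j^2=\tilde\alpha_i\Big(\frac{w_i}{n}+\frac1m\Big)\le\kappa\tilde\alpha_i .$$

Using $(\mathcal A_2)$ and $\mathbb E\|Z_j\|^2=a_j^2\operatorname{Tr}(M\Sigma_{y_j}M^\top)$, we see that Theorem 3.1 applies with

$$b=2\|M\|_{\rm op}C\kappa,\qquad v=\kappa\operatorname{Tr}(M\Sigma_{\tilde\alpha}M^\top).$$

Together with (4), this proves (3) given the labels. Averaging over the labels finishes the proof. $\square$

*Proof of Theorem 2.1.* We have

$$L\le\log\frac{4c}{\delta},\qquad\kappa\le\frac{\|w\|_1}{n}+\frac1m,\qquad\sqrt\kappa\le\sqrt{\frac{\|w\|_1}{n}}+\frac1{\sqrt m}.$$

Hence (3) implies (1), even with $R_1$ and $R_2$ halved. $\square$

The improvement goes beyond constants. If the two samples have the same class proportions, then $\|w\|_\infty=1$ whereas $\|w\|_1=c$, so the factor $\sqrt{c/n}$ in (1) becomes $1/\sqrt n$. Assumption $(\mathcal A_1)$ is not used in the proof.

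### 3.1 Population proportions

The vector $\tilde\alpha$ in (1) cannot be read as $\alpha^*$. Take two classes, equally likely in both domains, embedded at two fixed orthonormal vectors, with $M=I$ and $n=m$. Then $\Sigma_1=\Sigma_2=0$, so the right-hand side of (1) is of order $1/m$. However, $\hat\alpha=\tilde\alpha$ fluctuates around $\alpha^*$ at scale $m^{-1/2}$.

To bound the distance to $\alpha^*$, one replaces $\Sigma_{\tilde\alpha}$ by the covariance $\Sigma_{\mathbb Q}$ of $\Phi(X)$ for $X\sim\mathbb Q$.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, inequality (3) holds with probability greater than $1-\delta$ when $\tilde\alpha$, $w_i$ and $\Sigma_{\tilde\alpha}$ are replaced by $\alpha^*$, $\alpha_i^*/\tilde\beta_i$ and $\Sigma_{\mathbb Q}$.*

*Proof.* Repeat the proof with these replacements, conditioning only on the source labels and centring each target term at $\Phi(\mathbb Q)$. The means still cancel, since $\Phi(\mathbb Q)=\sum_i\alpha_i^*\Phi(\mathbb P_i)$. The formula for $b$ is unchanged, and

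$$\sum_j\mathbb E\|Z_j\|^2=\sum_i\frac{\alpha_i^*w_i}{n}\operatorname{Tr}(M\Sigma_iM^\top)+\frac1m\operatorname{Tr}(M\Sigma_{\mathbb Q}M^\top)\le\kappa\operatorname{Tr}(M\Sigma_{\mathbb Q}M^\top),$$

because $\sum_i\alpha_i^*\Sigma_i\preceq\Sigma_{\mathbb Q}$ by the law of total covariance. $\square$

## 4 Comparison with earlier arguments

**The statistical step.** The paper [2] names its concentration tool but prints no proof. The terms $\log(4c/\delta)$ and $\|w\|_1$ in (1) are what one obtains by applying that tool to each of the $2c$ class means, taking a union bound, and recombining with the triangle and Cauchy–Schwarz inequalities. The identity $S=\sum_jZ_j$ removes these steps. The view of the estimator as a convex projection, used in (4), is already in [1].

**The concentration step.** There are two standard routes to a Bernstein inequality in Hilbert space.

- Pinelis [5, Theorems 3.1–3.3] bounds the second derivative of $u\mapsto\cosh\|x+uz\|$, applies Taylor's formula under a conditional expectation, and builds a supermartingale. Even for independent vectors in a Hilbert space, this route needs the differential inequality, its integration and an iteration over the summands.
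- Yurinskii's method [8] (see [5, Lemma 5.2]) writes $\|S\|-\mathbb E\|S\|$ as a martingale. It needs bounds on the increments and their conditional variances, a scalar martingale Bernstein inequality, and a separate estimate of $\mathbb E\|S\|$.

More recently, Juškevičius and Šileikis [4] also stress the role of even powers of the norm. They compare vector martingales with Rademacher sums by induction. Their bounds depend on the almost sure sizes of the increments, and so do not produce the covariance term in (1).

In the proof above, one multinomial expansion leads directly to the product in (2), and what follows is the usual computation for real variables. The earlier methods reach further, to martingales or to Banach spaces, but Theorem 2.1 needs neither extension.

Inequality (2) itself belongs to [5, 6]. The expansion is elementary enough that it may be folklore in Hilbert space. We have not been able to consult the proofs in [6] and [9], and we claim no priority for that step taken alone.
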